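\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{theoremA}{Theorem}
\renewcommand{\thetheoremA}{T\arabic{theoremA}}

\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Hmin}{H_{\mathrm{min}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{MAX-$k$-CSP with Savings $k^{-1-o(1)}$,\\ without the Short-Path Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Gall and Tamaki (2026) dequantized the short-path quantum algorithm and obtained classical algorithms with running time $2^{(1-c)n}$ for restricted classes of constraint satisfaction problems of arity $k$. For MAX-E$k$-LIN2, their savings $c$ are of order $(\log k)/k$ and require near-optimal assignments to be rare. For MAX-$k$-CSP, their general bound is exponentially small in $k$ and depends on the regularity and the optimum of the instance. The recent refutation of the Hyperclique Hypothesis gives positive savings on all instances, with an explicit bound that is doubly exponentially small in $k$.

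We prove that savings $c=\frac1k\,2^{-O((\log\log k)^2)}=k^{-1-o(1)}$ are achievable with no structural condition. The result holds for every fixed $k$ and all instances of both problems with rational weights of polynomial bit length. The algorithm is classical, randomized, and uses exponential space. When near-optimal assignments are rare, we also obtain a small strict improvement of the MAX-E$k$-LIN2 exponent of Le Gall and Tamaki. The main tool is an identity over a field of size $\poly(k)$ that reduces a product of $k$ functions to products of about $\sqrt k$ functions, at a polylogarithmic cost in the savings.
\end{abstract}

\tableofcontents

% ==================================================
\section{Introduction}
\subsection{Background}

We study the exact minimization of a function
\[
H(x)=\sum_{j=1}^m C_j(x),\qquad x\in\{-1,1\}^n,
\]
in which each $C_j$ depends on at most $k$ variables. This is weighted MAX-$k$-CSP. In the special case MAX-E$k$-LIN2, each $C_j$ is a multiple of a product of exactly $k$ variables. Throughout, $k\ge2$ is fixed, the values of the $C_j$ are rational, and the input has length $\poly(n)$. An algorithm has \emph{savings} $c$ if it runs in time $O^*(2^{(1-c)n})$, where $O^*$ hides factors $2^{o(n)}$. Logarithms are binary.

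\paragraph{Short-path algorithms and their dequantization.}
The short-path quantum algorithms of Hastings~\cite{Has18} and of Dalzell, Pancotti, Campbell and Brand\~ao~\cite{DPCB23} beat Grover search on certain instances. Le Gall and Tamaki~\cite{LGT26} showed that on these instances a classical algorithm beats exhaustive search by a larger relative margin in the exponent. It samples points of the threshold set
\[
T_\eta=\{x: H(x)\le(1-\eta)\Hmin\}
\]
and searches around them. Here $H$ has mean zero and minimum $\Hmin$. The method needs
\begin{equation}\label{eq:star}
|T_\eta|\le 2^{(1-\gamma)n}\tag{$\star$}
\end{equation}
for constants $\gamma,\eta\in(0,1)$. This condition is assumed for MAX-E$k$-LIN2. For MAX-$k$-CSP it is derived when the instance is fairly regular and its optimum is far from the mean.

\paragraph{Algorithms for all instances.}
For $k=2$ and small weights, positive savings on all instances go back to Williams~\cite{Wil05}. For $k\ge3$ they were obtained in late 2026, when the Hyperclique Hypothesis was refuted by Alman, Li, Pant, Pratt and Williams~\cite{ALPPW26}, by Chan, Itakura, Ma and Yu~\cite{CIMY26}, and by Fischer (see~\cite{BG26}). The savings in~\cite{ALPPW26} are $2^{-\Theta(2^k)}$. Bringmann and Gorbachev~\cite{BG26} simplified the approach, extended it to large weights, and reached time $O(2^{0.9601n})$ for MAX-3-SAT. For general $k$ they too pass from $k-1$ to $k$ by induction, and they do not optimize the constant.

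\paragraph{Main question.}
Under \eqref{eq:star}, the savings of~\cite{LGT26} are roughly $1/k$. This leaves a wide gap between the conditional and the unconditional bounds.
\begin{center}
\emph{Are savings of roughly $1/k$ possible without any condition on the instance?}
\end{center}

\subsection{Statement of our results}

The answer is yes, up to a factor $k^{o(1)}$. All our algorithms are classical and randomized, and they use exponential space.

\paragraph{Our main result: all instances of MAX-$\boldsymbol k$-CSP.}
We first recall the two main theorems of~\cite{LGT26}. Let $h$ be the binary entropy and let $q_\eta=(1-(1-\eta)^{1/k})/2$.

\begin{theoremA}[Theorem 4.1 in \cite{LGT26}, the full form of their Theorem 1.1]\label{T1}
Instances of MAX-E$k$-LIN2 satisfying \eqref{eq:star} can be solved with high probability with savings $\min\{\gamma,h(q_\eta)\}$.
\end{theoremA}

In the second theorem each constraint has mean zero and takes the value $-1$ when satisfied. Put $\Delta=|\Hmin|/m$ and $D=n\sum_i d_i^2/(km)^2$, where $d_i$ counts the constraints containing variable $i$.

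\begin{theoremA}[Theorem 1.2 in \cite{LGT26}]\label{T2}
Unweighted MAX-$k$-CSP can be solved with high probability with savings $0.7213\,\Delta^2/(2^{2k}k^2D)$.
\end{theoremA}

Our bound involves none of $\gamma$, $\eta$, $\Delta$ and $D$.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every fixed $k\ge2$, a randomized algorithm finds an optimal solution of any instance of weighted MAX-$k$-CSP, and hence of MAX-E$k$-LIN2, with high probability in time
\[
O^*\bigl(2^{(1-c_k)n}\bigr),\qquad\text{where}\quad c_k\ge\frac1k\cdot2^{-C(\log\log(k+2))^2}.
\]
\end{theorem}

The savings in Theorem~\ref{T2} are always below $2^{-2k}$, so for large $k$ Theorem~\ref{th:main} improves them on every instance by a factor exponential in $k$. For fixed $\eta$, the savings in Theorem~\ref{T1} are $O((\log k)/k)$, so dropping \eqref{eq:star} costs only a factor $k^{o(1)}$. Compared with~\cite{ALPPW26}, the dependence on $k$ goes from doubly exponential to almost linear. The constant $C$ is large, and for small $k$ the bounds of~\cite{Wil05,BG26} remain much better than ours.

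\paragraph{Our second result: MAX-E$\boldsymbol k$-LIN2 under Condition ($\boldsymbol\star$).}
When \eqref{eq:star} does hold, Theorem~\ref{T1} can give larger savings than Theorem~\ref{th:main}. Combining the two methods gives a small but strict improvement on Theorem~\ref{T1} for all fixed parameters.

\begin{theorem}\label{th:star}
Fix $k\ge2$ and $\gamma,\eta\in(0,1)$. Instances of MAX-E$k$-LIN2 satisfying \eqref{eq:star} can be solved with high probability with savings
\[
\max\bigl\{c_k,\ (1+c_k/2)\min\{\gamma,h(q_\eta)\}\bigr\}.
\]
\end{theorem}

\paragraph{Faster hyperclique algorithms.}
The same proof applies to hypercliques. Unlike the algorithm of~\cite{ALPPW26}, ours does not count them.

\begin{theorem}\label{th:clique}
Fix $r\ge3$. In an $r$-partite $(r-1)$-uniform hypergraph with $M$ vertices per part and integer edge weights of $O(\log M)$ bits, a minimum-weight $r$-hyperclique can be found with high probability in time $M^{r-\varepsilon_r+o(1)}$, where $\varepsilon_r\ge2^{-O((\log\log(r+1))^2)}$.
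\end{theorem}

\subsection{Overview of our techniques}

\paragraph{Sums of products.}
As in~\cite{Wil05,LVW18}, split the variables into $r=k+1$ blocks, so that every constraint misses a block. Optimization then reduces to computing
\begin{equation}\label{eq:table}
\sum_{y\in\Y}\ \prod_{s=1}^r X_s(x,y)\qquad\text{for all }x,
\end{equation}
where $X_s$ ignores block $s$ of $x$. This is the rectangular multiway product of~\cite{BG26}. We want to spend only polynomial time per output, with $\log|\Y|$ as close as possible to the block length.

\paragraph{Low degree in place of independence.}
We read each block as a vector over a field $\F$ of size $\poly(k)$, and only require $X_s$ to have low degree in its block. A product of $k$ polynomials of degree $O(\ell)$ in $\ell$ variables has $O(k)^\ell$ coefficients, far fewer than $|\F|^\ell$. Thus low degree survives the multiplication of all $k$ factors, at a price of $O(\log k)$ bits per coordinate. Over $\F_2$, the same argument would need degrees that are $k$ times smaller.

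\paragraph{Merging rows or columns.}
Place the factors in a $\sqrt r\times\sqrt r$ grid. We write each factor as a sum of a few pieces of two kinds. A piece of the first kind has low degree in a set of coordinates attached to its row. A piece of the second kind, after a nonlinear change of variables, ignores a set of coordinates attached to its column. Now multiply out. In each term, at least half of the pieces are of the same kind, and these can be merged by rows or by columns. Repeating this on the remaining pieces gives
\[
\boxed{r\text{ factors, blocks of size }d}
\ \Longrightarrow\
\boxed{O(\sqrt r\log^2k)\text{ factors, blocks of size }\Omega(d/\log^3k).}
\]

\paragraph{Putting the steps together.}
After $O(\log\log k)$ such reductions, only polylogarithmically many factors are left. We finish with a simpler recursion whose loss is polynomial in the number of factors.

\subsection{Related work and organization}

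\paragraph{Earlier ideas that we use.}
Exchanging coordinates so that two factors ignore the same block, and subtracting the exchanged terms from a compressible expression, is the idea behind the partial transposes of~\cite{ALPPW26} and the bucket sums of~\cite{BG26}. Our final recursion is a balanced version of it. Arranging factors in a grid and merging rows or columns according to a majority comes from the subexponential 3-SAT algorithm of~\cite{Ant26}, as presented by Gaspers~\cite{Gas26}. Summing a low-degree polynomial from few evaluations is standard in the polynomial method~\cite{LPTWY17,BKW19}. The fact about products of linear forms used in Lemma~\ref{lem:monomial} is known in coding theory~\cite{Toh10}. We handle large weights by scaling (see~\cite{NLZ12}) and by hashing modulo primes; see~\cite{AV26,BG26} for related uses of thin matrix products. The new ingredients are the degree reduction of Proposition~\ref{prop:reduce} and the merging theorem built on it.

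\paragraph{Other related works.}
The refutation of ETH~\cite{Ant26,Ope26,Gas26} gives subexponential algorithms for MAX-$k$-SAT with $O(n)$ clauses. As noted in~\cite{ALPPW26}, it is not known to help on dense instances, and we do not rely on it. Swernofsky~\cite{Swe26} treats semi-random instances. Ozgul and Chakrabarti~\cite{OC26} give further quantum algorithms in the setting of~\cite{LGT26}.

\paragraph{Organization of the paper.}
Section~\ref{sec:framework} sets up the framework and Section~\ref{sec:merging} proves the merging theorem. Section~\ref{sec:main} derives the three results above. Section~\ref{sec:details} contains the deferred proofs, and Section~\ref{sec:conclusion} discusses what remains open.

% ==================================================
\section{A Low-Degree Framework for Sums of Products}\label{sec:framework}

We work on a random-access machine. The number of factors and the parameter $B$ below are constants. Our algorithms for \eqref{eq:table} are always correct, and their time bounds hold in expectation.

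\subsection{Registers and degrees}

Let $B\ge17$, let $Q=2^B$, and let $\F$ be the field with $Q$ elements. Let $\K$ be an extension of $\F$ with $\log|\K|=O(n)$. Put $\Omega=\F^N$ with $N=O(n)$, and let $\Y$ be a finite set.

A \emph{register} is a set $V\subseteq[N]$ of coordinates. For $f\colon\Omega\times\Y\to\K$, let $\deg_Vf$ be the least $e\ge0$ such that, whenever $y$ and the coordinates outside $V$ are fixed, $f$ agrees with a polynomial of total degree at most $e$. This quantity is subadditive under products and does not increase when $V$ shrinks. It is zero exactly when $f$ ignores $V$. Each function on $\F^V$ has a unique \emph{reduced} polynomial, with all exponents below $Q$, and reducing a polynomial never raises its degree.

We call $f'$ a \emph{$W$-local transform} of $f$ if, for some coefficients $\omega$,
\[
f'(x_W,x_{\overline W},y)=\sum_{x'_W}\omega(x_W,x'_W)\,f(x'_W,x_{\overline W},y).
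\]
It is immediate from the definitions that in this case
\begin{equation}\label{eq:local}
\deg_Vf'\le\deg_Vf\qquad\text{for every $V$ disjoint from $W$.}
\end{equation}

We fix two positive integers, a minimum register size $d_0$ and a maximum degree $E$, such that
\begin{equation}\label{eq:standing}
|\Y|\le2^{d_0}\qquad\text{and}\qquad3(1+E/d_0)\le Q^{1/8}.
\end{equation}
For $d\ge d_0$, the number of monomials of degree at most $E$ in $d$ variables is then
\begin{equation}\label{eq:dim}
\binom{d+E}{d}\le\bigl(3(1+E/d)\bigr)^d\le Q^{d/8}.
\end{equation}

A function is \emph{cheap} if any one of its values can be computed in time $O^*(Q^{d_0/8})$, using the tables built so far. Low degree lets us make an expensive function cheap.

\begin{lemma}[Tabulation]\label{lem:tab}
Let $d_0\le|V|\le N/3$ and $\deg_Vf\le E$. If $f$ can be evaluated in time $O^*(Q^{|V|/2})$, then it can be made cheap in time $O^*(|\Omega|)$.
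\end{lemma}

\begin{proof}
Write $d=|V|$. By \eqref{eq:dim}, polynomial functions of degree at most $E$ on $\F^V$ are determined by their values on some set $I$ of at most $Q^{d/8}$ points. Gaussian elimination finds $I$ and all interpolation coefficients in time $O^*(Q^{3d})$. Store $f(x,y)$ for all $y$ and all $x$ with $x_V\in I$. Since $|\Y|\le Q^{d/8}$, this takes time
\[
O^*\bigl(|\Omega|\,|\Y|\,Q^{-d}Q^{d/8}Q^{d/2}\bigr)\le O^*(|\Omega|).
\]
Now $f$ can be evaluated in time $O^*(Q^{d/8})$. If $d>d_0$, the hypotheses therefore hold for a subregister of size $\max\{d_0,\lceil d/4\rceil\}$. We reach size $d_0$ after $O(\log N)$ repetitions.
\end{proof}

\subsection{A black-box theorem for few factors}

An \emph{$(r,d,e)$-system} is a nonempty list of at most $r$ cheap functions $X_s$, with pairwise disjoint registers $V_s$ of size $d$, such that $\sum_s\deg_{V_s}X_s\le e$. Its \emph{sum table} is the list of values \eqref{eq:table}.

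\begin{theorem}[Few factors]\label{th:few}
Let $b\ge0$ and $\mu\ge1$ be integers with $|\Y|\le Q^\mu$ and $13^bB\mu\le d_0$. The sum table of a $(2^b,\,4\cdot8^bd_0,\,E)$-system can be computed in time $O^*(|\Omega|)$.
\end{theorem}

The proof is in Section~\ref{sub:few}. Here the registers must be larger than $\mu$ by a power of the number of factors. The next section makes that number small.

% ==================================================
\section{Analysis of Merging}\label{sec:merging}

\subsection{Reducing the degree modulo invariant functions}

Fix a positive integer $d'$ and put $\ell=Bd'$, so that the additive group $\F^{d'}$ has $2^\ell$ elements. We need two error-correcting codes, which are constructed in Section~\ref{sub:codes}.

\begin{lemma}[Two codes]\label{lem:codes}
In expected time $O^*(Q^\ell)$ one can find:
\begin{enumerate}
\item linear forms $\lambda_1,\dots,\lambda_{16\ell}$ on $\F^\ell$, any $2\ell$ of which span all linear forms;
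\item an additive map $g\colon\F^{d'}\to\F_2^{16\ell}$ such that $g(a)$ has at least $4\ell$ ones whenever $a\ne0$.
\end{enumerate}
\end{lemma}

For $a\in\F^{d'}$ and $u\in\F^\ell$, define
\[
\phi_a(u)=\bigl(g(a)_j\,\lambda_j(u)\bigr)_{j\le16\ell}\in\F^{16\ell}.
\]
This is additive in $a$ and linear in $u$. Let $z$ be a vector of $16\ell$ further variables.

\begin{lemma}[One monomial]\label{lem:monomial}
For each monomial $m(u)$ of degree $e$ there is a polynomial $P_m(u,z)$ such that
\[
m(u)-P_m(u,z)\qquad\text{and}\qquad P_m(u,z+\phi_a(u))\quad\text{for every }a\ne0
\]
have degree at most $\frac{13}{14}e+\ell$ in $u$.
\end{lemma}

\begin{proof}
For $S\subseteq[16\ell]$ write $\lambda_S=\prod_{j\in S}\lambda_j$. If $|S|<14\ell$, the forms outside $S$ span all linear forms. Hence $u_i\lambda_S$ is a linear combination of products $\lambda_{S\cup\{j\}}$ with $j\notin S$. By induction, every monomial of degree $14\ell$ is a linear combination of products $\lambda_S$ with $|S|=14\ell$.

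Let $t=\lfloor e/(14\ell)\rfloor$. It follows that $m$ is a linear combination of products
\[
m_0(u)\,\lambda_{S_1}\cdots\lambda_{S_t},\qquad|S_i|=14\ell,\quad\deg m_0=e-14\ell t.
\]
Put $z'_j=z_j+\lambda_j(u)$. In characteristic two, $\lambda_j=z_j+z'_j$. Substitute this for each of the $14\ell t$ factors and multiply out. Each resulting term is a multiple of $m_0$ times $14\ell t$ factors, some primed and some unprimed. A term with at least $t\ell$ unprimed factors has degree at most
\[
e-t\ell\le\tfrac{13}{14}e+\ell
\]
in $u$. Let $P_m$ be the sum of all the other terms. This proves the bound for $m-P_m$.

Now let $a\ne0$. The substitution $z\mapsto z+\phi_a(u)$ exchanges $z_j$ and $z'_j$ when $g(a)_j=1$, and fixes both otherwise. Each $S_i$ omits only $2\ell$ indices, so it contains at least $2\ell$ indices with $g(a)_j=1$. Thus at least $2t\ell$ factors of each term are exchanged. In a term of $P_m$, fewer than $t\ell$ of these are unprimed. After the substitution the term therefore has more than $t\ell$ unprimed factors, and the same bound applies.
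\end{proof}

We next apply this to functions on $\Omega$. Write a point of $\Omega$ as $(u,z,v)$, where $v$ collects all remaining coordinates. Let $\sigma$ be any polynomial-time action of the group $\F^{d'}$ on the values of $v$. Then
\begin{equation}\label{eq:action}
\tau_a(u,z,v)=\bigl(u,\ z+\phi_a(u),\ \sigma_a(v)\bigr)
\end{equation}
defines an action on $\Omega$. The freedom in $\sigma$ will let many factors share the same action.

\begin{proposition}[Degree reduction]\label{prop:reduce}
Every $f\colon\Omega\times\Y\to\K$ can be written as $f=A+f'$, where $A$ is invariant under all $\tau_a$ and
\[
\deg_uf'\le\tfrac{13}{14}\deg_uf+\ell+\deg_zf.
\]
Both $A$ and $f'$ are $W$-local transforms of $f$, where $W$ consists of $u$, $z$ and the coordinates that $\sigma$ reads or changes. After preprocessing in time $O^*(Q^{60\ell})$, each value of $A$ or $f'$ is an explicit linear combination of at most $Q^{2\ell}$ values of $f$.
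\end{proposition}

\begin{proof}
We omit $y$ from the notation. Expand $f=\sum_mm(u)f_m(z,v)$ over the reduced monomials of degree at most $\deg_uf$. By \eqref{eq:local}, $\deg_zf_m\le\deg_zf$. Define
\[
F=\sum_mP_m(u,z)f_m(z,v),\qquad A=\sum_aF\circ\tau_a,\qquad f'=f-A.
\]
The function $A$ is invariant because it is a sum over the whole group. Moreover,
\[
f'=\sum_m(m-P_m)f_m(z,v)-\sum_{a\ne0}\sum_mP_m\bigl(u,z+\phi_a(u)\bigr)\,f_m\bigl(z+\phi_a(u),\sigma_a(v)\bigr).
\]
Since $\phi_a$ is linear in $u$, the last factor has degree at most $\deg_zf$ in $u$. The degree bound now follows from Lemma~\ref{lem:monomial}.

The formulas show that $A$ and $f'$ are $W$-local transforms of $f$. A value of $F$ is a combination of the $Q^\ell$ values $f(\cdot,z,v)$, so a value of $A$ or $f'$ uses at most $2^\ell Q^\ell+1\le Q^{2\ell}$ values of $f$.

It remains to compute the coefficients. The conclusion of Lemma~\ref{lem:monomial} is a solvable system of at most $Q^{18\ell}$ linear equations in the $Q^{17\ell}$ values of $P_m$, and any solution will do. Gaussian elimination solves these systems for all $Q^\ell$ reduced monomials within the stated time.
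\end{proof}

\subsection{Merging by rows or columns}

\begin{theorem}[Merging]\label{th:merge}
Let $r<Q$, let $e\le E$, and let $d=360B^3d'$ for an integer $d'\ge d_0$. From an $(r,d,e)$-system $(X_s)_s$ one can construct, in time $O^*(|\Omega|)$, a constant number of
\[
\bigl(20B^2\sqrt r,\ d',\ 14e+rd\bigr)\text{-systems }(X^\iota_s)_s
\]
and polynomial-time permutations $\pi_\iota$ of $\Omega$, such that for all $x$ and $y$,
\[
\prod_sX_s(x,y)=\sum_\iota\prod_sX^\iota_s(\pi_\iota x,y).
\]
\end{theorem}

\begin{proof}
With a single factor it suffices to shrink its register. So assume there are at least two, which gives $N\ge2d$. Put $e_s=\deg_{V_s}X_s$, $\ell=Bd'$ and $J=10B$. Place the indices $s$ in distinct cells of a grid with $\lceil\sqrt r\rceil$ rows and columns. Let $i(s)$ and $c(s)$ be the row and column of $s$.

\paragraph{Layout.}
We proceed in $B$ rounds. For each round, set aside from each $V_s$ one register of size $\ell$, $J$ registers of size $16\ell$, and $J$ registers of size $d'$. In total this uses at most $18J\ell B=d/2$ coordinates of $V_s$. Let $S_s$ consist of $d/2$ unused coordinates of $V_s$.

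The coordinates set aside for a round form its \emph{work area}. In it we choose pairwise disjoint registers as follows:
\begin{itemize}
\item $z^{s,j}\subseteq V_s$ of size $16\ell$, for each $s$ and each $j\le J$;
\item $u^i$ of size $\ell$, for each nonempty row $i$;
\item $w^{c,j}$ of size $d'$, for each nonempty column $c$ and each $j\le J$.
\end{itemize}
We use the same symbols for their contents. For $a\in\F^{d'}$, define
\[
\tau^{c,j}_a:\qquad w^{c,j}\mapsto w^{c,j}+a,\qquad z^{s,j}\mapsto z^{s,j}+\phi_a(u^{i(s)})\quad\text{for all $s$ in column $c$}.
\]
For each $s$ in column $c$, this action has the form \eqref{eq:action} with $u=u^{i(s)}$ and $z=z^{s,j}$. Indeed, the other members of the column lie in other rows, so their updates do not read $u^{i(s)}$. Define also the involution
\[
\pi:\qquad z^{s,j}\mapsto z^{s,j}+\phi_{w^{c(s),j}}(u^{i(s)})\quad\text{for all $s$ and $j$}.
\]
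Adding $a$ to $w^{c,j}$ and then applying $\pi$ is the same as applying $\pi$ and then $\tau_a^{c,j}$. Therefore
\begin{equation}\label{eq:ignore}
A\text{ is invariant under }\tau^{c,j}\quad\Longrightarrow\quad A\circ\pi\text{ ignores }w^{c,j}.
\end{equation}

\paragraph{One round.}
We maintain $\prod_sX_s$ as a sum of terms $\prod_sf_s(\pi'x,y)$, each with its own permutation $\pi'$. Each $f_s$ is a local transform of $X_s$ on the work areas of the completed rounds. In each term, every index is either \emph{active} or \emph{frozen}. Initially there is one term and all indices are active.

Consider a term and an active index $s$. Apply Proposition~\ref{prop:reduce} $J$ times, first to $f_s$ and then to the successive remainders. In step $j$, use the action $\tau^{c(s),j}$ with $u=u^{i(s)}$ and $z=z^{s,j}$. No earlier step involves $z^{s,j}$, so by \eqref{eq:local} the current remainder has degree at most $e_s$ in this register. The initial degree in $u^{i(s)}$ is below $Q\ell$, and $(13/14)^J\le1/Q$. We obtain
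\[
f_s=A_{s,1}+\dots+A_{s,J}+R_s,
\]
where $A_{s,j}$ is invariant under $\tau^{c(s),j}$ and
\begin{equation}\label{eq:rest}
\deg_{u^{i(s)}}R_s\le(13/14)^JQ\ell+14(\ell+e_s)\le15\ell+14e_s.
\end{equation}
Do this for all active $s$ and multiply out. Treat each new term as follows.
\begin{itemize}
\item Suppose at least half of the active factors are of the form $R_s$. Freeze these factors and group them by row. Assign $d'$ coordinates of $u^i$ to the group of row $i$.
\item Otherwise, replace every factor $f$ by $f\circ\pi$, and replace $\pi'$ by $\pi\circ\pi'$. This leaves the term unchanged. Freeze the active factors of the form $A_{s,j}\circ\pi$ and group them by the pair $(c(s),j)$. Assign $w^{c,j}$ to the group $(c,j)$. By \eqref{eq:ignore}, its members ignore this register.
\end{itemize}
The other active factors stay active. Their number at least halves in each round. Since $r<2^B$, all indices are frozen after $B$ rounds. The number of terms is at most $(J+1)^{2r}$.

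\paragraph{The new systems.}
In each final term, multiply the members of each group into one function. There are at most $BJ\lceil\sqrt r\rceil\le20B^2\sqrt r$ groups, and their registers are disjoint. Once frozen, a factor is only composed with permutations of later work areas. By \eqref{eq:local}, this does not raise its degree in the assigned register. Hence by \eqref{eq:rest} the degrees of the groups sum to at most $14e+15\ell r\le14e+rd$.

It remains to make the new functions cheap. A final factor $f_s$ arises from the cheap function $X_s$ through at most $BJ$ applications of Proposition~\ref{prop:reduce}. As $2\ell BJ=d/18$, it can be evaluated in time
\[
O^*\bigl(Q^{d/18}Q^{d_0/8}\bigr)\le O^*\bigl(Q^{|S_s|/2}\bigr).
\]
Also $\deg_{S_s}f_s\le e_s\le E$ by \eqref{eq:local}, and $d_0\le|S_s|\le N/3$. So Lemma~\ref{lem:tab} makes each $f_s$ cheap in time $O^*(|\Omega|)$. A product of constantly many cheap functions is cheap. The preprocessing for Lemma~\ref{lem:codes} and Proposition~\ref{prop:reduce} fits in the same time because $60\ell\le d$.
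\end{proof}

% ==================================================
\section{Proof of the Main Results}\label{sec:main}

\subsection{Sums of products with many factors}

\begin{theorem}\label{th:product}
For each fixed $r\ge3$ there are $B=O(\log r)$ and $\alpha_r\in(0,1]$, with $\alpha_r\ge2^{-O((\log\log(r+1))^2)}$, such that the following holds. Let $\K$ extend $\F_{2^B}$, with $\log|\K|=O(n)$, and let $n'=O(n)$. Suppose that:
\begin{enumerate}
\item $X_1,\dots,X_r\colon\{0,1\}^{n'}\times\Y\to\K$ can be evaluated in time $\poly(n)$;
\item each $X_s$ ignores a given set of $L$ bits, and these sets are pairwise disjoint;
\item $|\Y|\le2^{\alpha_rL}$.
\end{enumerate}
Then all the sums \eqref{eq:table} can be computed in expected time $O^*(2^{n'})$.
\end{theorem}

\begin{proof}
Let $B=16\lceil\log r\rceil+B_0$, where $B_0$ is an absolute constant. Put
\[
t=\lceil\log B\rceil,\qquad b=\lceil\log(800B^4)\rceil,\qquad
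\Gamma=(360B^3)^t\cdot4\cdot8^b\cdot13^bB.
\]
Then $15^t\Gamma=2^{O(\log^2B)}$, so we may choose $B_0$ such that $6\cdot15^t\Gamma\le2^{B/16}$ for every $r$. Set $\alpha_r=1/(2\Gamma)$.

If $L<B\Gamma$, then $|\Y|$ is bounded by a constant and direct summation suffices. Otherwise put
\[
\mu=\lfloor L/(B\Gamma)\rfloor,\qquad d=\Gamma\mu,\qquad d_0=13^bB\mu,\qquad E=15^trd.
\]
We have $|\Y|\le Q^\mu\le2^{d_0}$. Since $r\le2^{B/16}$, we also have $3(1+E/d_0)\le6\cdot15^t\Gamma r\le Q^{1/8}$. Thus \eqref{eq:standing} holds. Add fewer than $B$ unused bits and group the bits into coordinates over $\F$, so that each $X_s$ ignores $d$ coordinates. This gives an $(r,d,0)$-system with $|\Omega|=O(2^{n'})$.

Apply Theorem~\ref{th:merge} repeatedly to every system that has more than $800B^4$ factors. Write $K=20B^2$, and let $r_i$ be the number of factors after $i$ steps along some branch. Then $r_{i+1}/K^2\le\sqrt{r_i/K^2}$. So the $r_i$ decrease, and after $t$ steps we would have $r_t\le K^2r^{1/B}\le800B^4$. Every branch therefore stops within $t$ steps. By induction, the sum of the degrees after $i$ steps is at most $15^ird\le E$. The registers always have size at least $4\cdot8^bd_0$.

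We end with constantly many systems, and Theorem~\ref{th:few} applies to each of them. Permuting and adding their sum tables gives the answer.
\end{proof}

\subsection{All instances: weighted MAX-\texorpdfstring{$k$}{k}-CSP}

\begin{theorem}\label{th:opt}
Fix $r\ge3$ and let $L=\Theta(n)$. Let $G_1,\dots,G_r$ be integer-valued functions on $(\{0,1\}^L)^r$ that can be evaluated in time $\poly(n)$, where $G_s$ ignores block $s$. A minimizer of $G=\sum_sG_s$ can be found with probability at least $1-4^{-n}$ in time $O^*(2^{(r-\alpha_r/8)L})$.
\end{theorem}

\begin{proof}
We first show how to find a point where $G$ takes a prescribed value. Subtracting that value from $G_1$, we may assume it is zero.

\paragraph{Finding a zero.}
Let $\nu=\lfloor\alpha_rL/8\rfloor$. Write a point as $(x,y)$, where $y$ consists of $\nu$ bits of the first block. Let $\beta=\poly(n)$ bound the bit length of $G$. Choose $p$ uniformly among the first $\beta4^\nu$ primes. Then $p\le4^\nu\poly(n)$, and any fixed nonzero value of $G$ is divisible by $p$ with probability at most $4^{-\nu}$.

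Let $\K$ be the smallest extension of $\F_{2^B}$ with $|\K^\times|\ge rp$. Let $\rho_s(x,y)\in\{0,\dots,p-1\}$ be the residue of $G_s(x,y)$. Then $p$ divides $G$ exactly when $\sum_s\rho_s=jp$ for some $j\in\{0,\dots,r-1\}$. For an integer $i$ with $|i|<|\K^\times|$, the sum $\sum_{\zeta\in\K^\times}\zeta^i$ equals $1$ if $i=0$ and $0$ otherwise. Choose independent uniform $\xi_y\in\K$. We get
\[
\sum_{y:\ p\,\mid\,G(x,y)}\xi_y
=\sum_{y}\sum_{\zeta\in\K^\times}\Bigl(\xi_y\sum_{j=0}^{r-1}\zeta^{-jp}\Bigr)\prod_{s=1}^r\zeta^{\rho_s(x,y)}.
\]
Absorb the bracket into the first factor. The factors ignore disjoint sets of at least $L/2$ bits of $x$. For large $n$, the number of pairs $(y,\zeta)$ is at most $2^{3\nu}\poly(n)\le2^{\alpha_rL/2}$. So Theorem~\ref{th:product} computes the left side for all $x$ in expected time $O^*(2^{rL-\nu})$.

For each $x$ with a nonzero sum, try all $y$, and stop at the first zero of $G$. If $G(x,y)=0$ for some $y$, then the sum at $x$ is nonzero with probability $1-1/|\K|$. The expected number of points $x$ searched in vain is at most $2^{rL}4^{-\nu}$, and each costs $O^*(2^\nu)$. By Markov's inequality, we can stop after time $O^*(2^{rL-\nu})$ and still find a zero, if one exists, with probability at least $1/2$. Polynomially many repetitions make the error as small as we need.

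\paragraph{Finding the minimum.}
Add constants to make every $G_s$ nonnegative, and put $G^{(i)}=\sum_s\lfloor G_s/2^i\rfloor$. For some $i=\poly(n)$ this function is identically zero. Since
\[
2G^{(i+1)}\le G^{(i)}\le2G^{(i+1)}+r,
\]
the minimum of $G^{(i+1)}$ leaves $r+1$ candidates for the minimum of $G^{(i)}$. We test each by the procedure above. After $\poly(n)$ tests we have a minimizer of $G^{(0)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Clear denominators and let $r=k+1$. Add at most $k$ unused variables, and split the variables into $r$ blocks of equal length. Assign each constraint to a block that it does not touch. Let $G_s$ be the sum of the constraints assigned to block $s$. Theorem~\ref{th:opt} gives savings
\[
c_k=\frac{\alpha_{k+1}}{8(k+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clique}]
Pad each part to size $2^L$, where $L=\lceil\log M\rceil$. Let $G_s$ be the weight of the edge that omits part $s$, and give missing edges a sufficiently large weight. Apply Theorem~\ref{th:opt} with $n=L$, and take $\varepsilon_r=\alpha_r/8$.
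\end{proof}

\subsection{Given \texorpdfstring{$(\gamma,\eta)$}{(gamma, eta)}: MAX-E\texorpdfstring{$k$}{k}-LIN2}

We run both phases of the algorithm of~\cite{LGT26} on product sets, where Theorem~\ref{th:opt} can speed them up. The noise argument and the selection by rank are theirs.

\begin{proof}[Proof of Theorem~\ref{th:star}]
Savings $c_k$ are given by Theorem~\ref{th:main}. For the other bound, put $\kappa=h(q_\eta)$ and $\theta=\min\{\gamma,\kappa\}/2$. Split the variables into $r=k+1$ blocks of length $L=n/r$; padding changes only constant factors. A \emph{box} is a product of $r$ lists of equal length, where list $s$ consists of assignments to block $s$. We count its points with multiplicity. Applying Theorem~\ref{th:opt} to the list indices, we can minimize $H$ over a box $\Pi$ of size $2^{\Theta(n)}$ in time $O^*(|\Pi|^{1-c_k})$.

Fix an optimum $x^*$. Flip each of its bits independently with probability $q<1/2$, where $(1-2q)^k=1-\eta+\eta/n$. The expectation of $H-\Hmin$ at the resulting point is $\eta(1-1/n)|\Hmin|$. By Markov's inequality, the point lies in $T_\eta$ with probability at least $1/n$. Since $q=q_\eta+O(1/n)$, with probability $1-o(1/n)$ the number of flips in each block is within $n^{2/3}$ of $q_\eta L$. Conditioning on these numbers, we find Hamming spheres $\Sigma_1,\dots,\Sigma_r$ around the blocks of $x^*$, with radii in this range, such that at least a $1/(2n)$ fraction of $\Sigma=\prod_s\Sigma_s$ lies in $T_\eta$. Each sphere has size $2^{\kappa L+o(n)}$. In particular $\gamma+\kappa\le1$, since otherwise no large instance satisfies \eqref{eq:star}.

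For each block, draw a list of $M=2^{(1-\kappa)L+o(n)}$ uniform assignments. Take $M$ to be a power of two, large enough that all lists meet their spheres with probability at least $1/2$, for any radii in the range. Let $\Pi$ be the resulting box. Given that the lists meet the spheres, their first hits are independent and uniform on the spheres. So $\Pi$ meets $\Sigma\cap T_\eta$ with probability at least $1/(4n)$. By Markov's inequality, except with probability $1/(8n)$, the number of points of $\Pi$ in $T_\eta$ is at most
\[
K=\lceil8nM^r2^{-\gamma n}\rceil=2^{(1-\kappa-\gamma)n+o(n)}.
\]
Both events hold with probability at least $1/(8n)$. Assume that they do.

Cut each list into sublists of length $2^{\lceil\theta L\rceil}$, which is possible because $\theta\le(1-\kappa)/2$. This cuts $\Pi$ into small boxes. Minimize $H$ over each of them. Enumerate the $K$ small boxes with the lowest minima, and keep the $K$ best points found. These include all points of $\Pi\cap T_\eta$, and hence a point of $\Sigma$. Around each kept point, minimize $H$ over the product of the blockwise Hamming balls of radius $q_\eta L+n^{2/3}$. One of these products contains $x^*$.

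As $\theta\le\kappa/2\le(1-c_k)\kappa$, the time is
\[
O^*\bigl(2^{(1-\kappa-c_k\theta)n}+K2^{\theta n}+K2^{(1-c_k)\kappa n}\bigr)
=O^*\bigl(2^{(1-\kappa-c_k\theta)n}+2^{(1-\gamma-c_k\kappa)n}\bigr).
\]
The savings are at least $\min\{\gamma,\kappa\}+c_k\theta$, as required. Repeat $n^2$ times and return the best point.
\end{proof}

% ==================================================
\section{Technical Details}\label{sec:details}

\subsection{Details of the code constructions}\label{sub:codes}

\begin{proof}[Proof of Lemma~\ref{lem:codes}]
Item 1 says that no nonzero $u$ is annihilated by $2\ell$ of the forms. For uniformly random forms, this fails with probability at most $Q^\ell\cdot2^{16\ell}\cdot Q^{-2\ell}\le1/2$, because $B\ge17$. For a uniformly random additive map $g$, Hoeffding's inequality shows that Item 2 fails with probability at most $2^\ell\exp(-2\ell)\le1/2$. We check the two properties by running through all $u$ and all $a$, and resample until they hold.
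\end{proof}

\subsection{Details of the algorithm for few factors}\label{sub:few}

We use two standard facts.
\begin{itemize}
\item One can pass between the values of a function on $\F^N$ and its reduced polynomial in time $O^*(Q^N)$, by treating one variable at a time.
\item An $M^6\times M$ matrix and an $M\times M^6$ matrix over $\F_2$ can be multiplied in time $M^{12}\poly(\log M)$. This is Coppersmith's theorem~\cite{Cop82}; see also~\cite{Wil18}. A product over $\K$ reduces to $\poly(n)$ products over $\F_2$.
\end{itemize}
For the induction we let the registers depend on $y$.

\begin{lemma}\label{lem:rec}
Let $N\ge(2^b+2)d$, and name $2^bd$ of the coordinates $x_{s,j}$, with rows $s\le2^b$ and columns $j\le d$. Let $X_1,\dots,X_{2^b}$ be cheap. Suppose that:
\begin{enumerate}
\item for each $y\in\Y$ we are given a set $A_y\subseteq[d]$ with $|A_y|\ge8^bd_0$;
\item for each $y$, the degrees of $X_s(\cdot,y)$ in $\{x_{s,j}:j\in A_y\}$ sum over $s$ to at most $E$;
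\item $|\Y|\le Q^\mu$ for an integer $\mu\ge1$ with $13^bB\mu\le d_0$.
\end{enumerate}
Then the sum table can be computed in time $O^*(Q^N)$.
\end{lemma}

\begin{proof}
We use induction on $b$.

\paragraph{The case $b=0$.}
For each $y$, choose $d_0$ of the coordinates indexed by $A_y$. By \eqref{eq:dim}, the reduced polynomial of $X_1(\cdot,y)$ has at most $Q^{N-7d_0/8}$ terms. Evaluate the function with the chosen coordinates ranging over an interpolating set, as in Lemma~\ref{lem:tab}. Convert to coefficients, first in these coordinates and then in the others. This takes time $O^*(Q^{N-3d_0/4})$ for each of at most $2^{d_0}$ values of $y$. Add all the polynomials and evaluate their sum on $\F^N$.

\paragraph{The identity for $b\ge1$.}
For $s\le2^{b-1}$ write $s'=s+2^{b-1}$, and put
\[
U=\prod_{s\le2^{b-1}}X_s,\qquad Z=\prod_{s\le2^{b-1}}X_{s'}.
\]
Choose an additive map $g\colon\F^{6\mu}\times\F^{6\mu}\to\F_2^d$ such that, for every $y$ and every $(a,a')\ne0$, the word $g(a,a')$ has at least $|A_y|/4$ ones in $A_y$. Since $|A_y|\ge8d_0$, a random map fails with probability at most $Q^{13\mu}\exp(-d_0)\le2^{d_0}\exp(-d_0)<3/4$. The property can be checked in time $O^*(2^{d_0})$.

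Take disjoint registers $w,w'$ of size $6\mu$ among the unnamed coordinates. Let $\tau_{a,a'}$ add $(a,a')$ to $(w,w')$, and exchange $x_{s,j}$ with $x_{s',j}$ for all $s\le2^{b-1}$ and all $j$ with $g(a,a')_j=1$. This is a free group action. Define
\[
\overline U(x,y)=\sum_aU(\tau_{a,0}x,y),\qquad\overline Z(x,y)=\sum_{a'}Z(\tau_{0,a'}x,y).
\]
Then
\begin{equation}\label{eq:split}
\sum_yU(x,y)Z(x,y)=\sum_y\overline U(x,y)\overline Z(x,y)-\sum_y\sum_{(a,a')\ne0}U(\tau_{a,0}x,y)\,Z(\tau_{0,a'}x,y).
\end{equation}

\paragraph{The last sum in \eqref{eq:split}.}
Each summand is the product of the $2^{b-1}$ cheap functions
\[
X_s(\tau_{a,0}x,y)\,X_{s'}(\tau_{0,a'}x,y).
\]
Consider the columns $j\in A_y$ with $g(a,0)_j=1$ and $g(0,a')_j=0$. On these columns, both factors satisfy their degree bounds in row $s'$. On the columns with $g(a,0)_j=0$ and $g(0,a')_j=1$, both satisfy them in row $s$. By the choice of $g$, one of these two sets has at least $|A_y|/8$ columns, and which one does not depend on $s$. Split the triples $(y,a,a')$ accordingly. We get two instances with parameters $b-1$ and $13\mu$, each solved in time $O^*(Q^N)$.

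\paragraph{Computing $\overline U$ and $\overline Z$.}
The function $\overline U$ is invariant under all $\tau_{a,0}$, so it suffices to compute it where $w=0$. Fix $y$. We then need a sum table on $\F^{N-6\mu}$, with summation index $a$ and factors $X_s(\tau_{a,0}x,y)$. Factor $s$ satisfies its degree bound in row $s$ on the columns of $A_y$ with $g(a,0)_j=0$, and in row $s'$ on the other columns of $A_y$. One of these sets has at least $|A_y|/2$ columns. Splitting the values of $a$ accordingly gives two instances with parameters $b-1$ and $6\mu$. They have enough coordinates, since $6\mu\le d$ implies $N-6\mu\ge(2^{b-1}+2)d$. The total time over all $y$ is $O^*(Q^\mu Q^{N-6\mu})$. The same argument applies to $\overline Z$.

\paragraph{The first sum on the right of \eqref{eq:split}.}
Every point is uniquely of the form $x=\tau_{a,a'}x_0$, where $x_0$ has $w=w'=0$. By invariance,
\[
\sum_y\overline U(x,y)\overline Z(x,y)=\sum_y\overline U(\tau_{0,a'}x_0,y)\,\overline Z(\tau_{a,0}x_0,y).
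\]
For fixed $x_0$, this is a matrix product with outer dimensions $Q^{6\mu}$ and inner dimension at most $Q^\mu$. Coppersmith's algorithm computes it in time $O^*(Q^{12\mu})$. There are $Q^{N-12\mu}$ choices of $x_0$, so the total time is $O^*(Q^N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:few}]
Suppose the system has $r$ factors. Let $b'=\lceil\log r\rceil\le b$ and $d=8^bd_0$. Then $N\ge4rd\ge(2^{b'}+2)d$. Use $d$ coordinates of each register as a row. Add constant factors $1$, with rows of their own, until there are $2^{b'}$ factors. Apply Lemma~\ref{lem:rec} with $b'$ in place of $b$ and $A_y=[d]$.
\end{proof}

% ==================================================
\section{Concluding Remarks}\label{sec:conclusion}

\paragraph{The role of the short-path conditions.}
Theorem~\ref{th:main} shows that savings $k^{-1-o(1)}$ do not require a thin threshold set. The algorithms of~\cite{LGT26} keep other advantages. They are much simpler, their basic form needs only polynomial space, and amplitude amplification speeds them up quadratically. We do not know whether our bound can be achieved in polynomial space, or whether it admits a quadratic quantum speedup.

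\paragraph{Barriers.}
A hyperclique instance with $r$ parts has about $M^{r-1}$ edges, all of which may have to be read. A black-box reduction to this problem with $r=k+1$ therefore cannot give savings above $1/(k+1)$. Theorem~\ref{th:main} is within a factor $2^{O((\log\log k)^2)}$ of this limit. It remains open whether that factor can be made constant, and whether the finer structure of MAX-$k$-CSP allows savings $\omega(1/k)$ on all instances.

\end{document}
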